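# Optimal innovated screening for high-dimensional classification with convex decision regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovated interaction screening finds the variables of a quadratic Bayes rule by comparing $p$ variances, provided that the variance differences are large and the precision matrices can be estimated. We study Gaussian features with an arbitrary log-concave class probability that depends on $q$ of the $p$ features. The decision region is then an arbitrary convex set, with interactions of every order. We prove that the loss from discarding any set of features is at most the square root of the variance signal they carry, up to a logarithmic factor. This factor disappears under either of two further conditions. As a result, a stagewise procedure attains screening loss $\varepsilon$ from about $q^2\varepsilon^{-4}\log p$ observations. It runs in time linear in $p$ and needs no signal strength, heredity or sparse precision assumption. A matching lower bound shows that no method can do with fewer observations, whatever its computing time.

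## 1. Introduction

Interactions matter in many classification problems, and there are too many of them to examine one at a time. Fan, Kong, Li and Zheng [9] found a way around this for quadratic discriminant analysis. After the features are multiplied by a precision matrix, those that enter interactions have unequal variances in the two classes. Their innovated interaction screening (IIS) therefore needs only $p$ comparisons.

The theory in [9] assumes a quadratic target classifier, sparse precision matrices, and a lower bound on the population screening statistics. Later direct estimators [4, 11] remove the second assumption, but they keep the quadratic rule and work with $p\times p$ matrices. The stepwise method of [12] allows general index models, but assumes that the relevant variables are detectable by its statistics. This leaves a basic question: when does a small variance difference *prove* that a variable can be discarded?

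Consider a simple example. Let $Z_1,Z_2$ be standard normal with correlation $\rho\ne0$, and let class 1 be the region $|Z_1-\rho Z_2|\le1$. Both classes have mean zero, so mean comparisons find nothing. The variable $Z_2$ is independent of the label, so every marginal method misses it. Yet its innovation $Z_2-\rho Z_1$ has reduced variance in class 1. We show that this behavior is common to all convex regions, and we quantify it.

The paper makes three contributions.

1. We bound the loss from discarding variables by the square root of their variance signal (Theorem 1). This replaces the signal strength assumption.
2. We give a procedure whose cost is linear in $p$ and which estimates no $p\times p$ precision matrix (Theorem 3). The need for a scalable version is raised in the discussion of [9].
3. We prove that its sample size is optimal among all procedures (Theorem 4).

The closest earlier work is the following. Vempala [18] used the variance reduction caused by convex truncation to learn noiseless low-dimensional convex concepts by principal components. Courtade and Fathi [5] showed that a small reduction implies an approximate Gaussian factor in Wasserstein distance, which does not by itself control classification error. De, Nadimpalli and Servedio [7] studied the reduction as a "convex influence" and asked whether a direction of small influence is almost irrelevant. Xu, Chen and Lafferty [19] showed that additive screening is faithful in convex regression. Their signal condition is stated through the additive projection, and their faithfulness can fail for correlated Gaussian features.

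Section 2 introduces the model, and Section 3 gives the screening theory. Section 4 treats classification after screening, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Model setting and motivation

We observe $n$ independent copies of $(\mathbf z,\Delta)$, where $\mathbf z\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\Delta\in\{0,1\}$. Put
$$f(\mathbf z)=P(\Delta=1\mid\mathbf z),\qquad \pi=Ef(\mathbf z),\qquad \Omega=\Sigma^{-1}.$$
We assume that $f$ is log-concave and depends only on $\mathbf z_{\mathcal I}$, for an unknown set $\mathcal I$ of size at most $q$. Examples are the indicator of any convex set, and logistic or probit models with any concave index.

The loss from retaining only the variables in $S$ is
$$L(S)=E\big|f(\mathbf z)-E\{f(\mathbf z)\mid\mathbf z_S\}\big|.$$
Let $R$ be the Bayes risk and $R(S)$ the Bayes risk based on $\mathbf z_S$. Since $u\mapsto\min(u,1-u)$ is 1-Lipschitz,
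$$0\le R(S)-R\le L(S).\tag{1}$$

Let $\mu_1$ and $\Sigma_1$ be the mean and covariance of $\mathbf z$ given $\Delta=1$, and define
$$D=\Sigma-\Sigma_1+\mu_1\mu_1^T,\qquad D(v)=v^TDv,\qquad H=\Omega D\Omega.$$
The Brascamp–Lieb inequality [3] gives $\Sigma_1\preceq\Sigma$, so $D\succeq0$. The entry $H_{jj}$ compares the pooled and class 1 moments of the innovated feature $(\Omega\mathbf z)_j$. For $j\notin\mathcal I$ this feature is independent of $\mathbf z_{\mathcal I}$, so $H_{jj}=0$. Since $H\succeq 0$, it follows that $H$ is supported on $\mathcal I\times\mathcal I$.

Write $\Sigma^S=\operatorname{cov}(\mathbf z\mid\mathbf z_S)$. The variance signal left outside $S$ is
$$\delta(S)=\operatorname{tr}(\Omega D)-\operatorname{tr}(\Sigma_{SS}^{-1}D_{SS})=\operatorname{tr}(H\Sigma^S)=\operatorname{tr}(H_{JJ}\Sigma^S_{JJ}),\qquad J=\mathcal I\setminus S.\tag{2}$$
It involves only two moments, whereas $L(S)$ involves interactions of every order. Without a shape constraint, $\delta$ cannot control $L$. For example, $f=1\{Z_1Z_2Z_3>0\}$ with $\Sigma=I$ gives $D=0$.

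Our upper bounds on $L$ use only a Gaussian reference sample and a sample whose density ratio to it is $f/\pi$. They therefore also apply when the other class serves as the Gaussian reference. This covers the opening example of [9], whose discriminant function $Q$ is concave, with $f=\exp(Q-\max Q)$.

## 3. Sampling property of innovated screening

### 3.1. Technical assumptions

Fix constants $\pi_0\in(0,1/4)$, $\kappa\ge1$ and $\alpha>0$. The letters $c,C$ denote positive constants that depend only on these and may change from line to line.

**Condition 1 (Shape and sparsity).** The function $f$ is log-concave and depends on at most $q$ coordinates, and $\pi\ge\pi_0$.

**Condition 2 (Bounds of eigenvalues).** After a common rescaling of the features, the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$.

The next condition is optional. It is used only to remove a logarithm.

**Condition 3.** One of the following holds.

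- (i) *Overlap:* $Ef(\mathbf z)^{-\alpha}\le2$.
- (ii) *Threshold model:* $\Delta=1\{(\mathbf z,\xi)\in K\}$, where $K$ is closed and convex, $\xi$ is an unobserved standard Gaussian vector independent of $\mathbf z$, and $\frac12+\pi_0\le\pi\le1-\pi_0$.

Part (i) holds for logistic models whose index has bounded subexponential norm. Part (ii) covers noiseless and probit models in which the convex class is the majority. An example is a healthy class defined by any number of linear liabilities all staying below their thresholds.

### 3.2. Signal strength

**Theorem 1.** *Assume Condition 1. If $\delta(S)\le t$ with $0<t\le1/2$, then*
$$L(S)\le C\sqrt t\,\log^{5/2}(q/t).$$
*If Condition 3 also holds, then $L(S)\le C\sqrt t$.*

The exponent $1/2$ is optimal. For $\Sigma=I$, $f=1\{Z_1+\theta Z_2\le1/2\}$ and $S=\{1\}$, we have $L(S)\asymp\theta$ and $\delta(S)\asymp\theta^2$ as $\theta\downarrow0$.

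If $S$ omits only $j$, then $\delta(S)=H_{jj}/\Omega_{jj}$. Thus, under Condition 3, a variable whose removal costs $\tau$ has $H_{jj}/\Omega_{jj}\ge c\tau^2$, however many variables it interacts with. This is the counterpart of the distinguishability condition assumed in [9].

### 3.3. Oracle-assisted screening

Given a batch of observations, let $\widehat D(v)$ be the pooled sample variance of $v^T\mathbf z$, minus its class 1 sample variance, plus the squared difference between its class 1 and pooled sample means. Set $\widehat D(v)=0$ if class 1 is empty.

**Theorem 2.** *Assume Conditions 1 and 2, and let $0<t\le1/2$. Define*
$$\widehat S=\{j:\widehat D(\Omega e_j)>t\,\Omega_{jj}/(4\kappa q)\}.$$
*If $n\ge Cq^2t^{-2}\log(p/t)$, then with probability at least $1-t/p$ we have $\widehat S\subset\mathcal I$ and $\delta(\widehat S)\le t$.*

### 3.4. Screening with unknown precision matrix

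When $\Omega$ is unknown, we innovate each feature only against those already selected. With $C_0$ a large constant, put
$$A_0=1+2\log(1/\pi_0),\qquad \beta=\frac1{24\kappa},\qquad M=\lceil\beta^{-1}\log(2A_0q/t)\rceil,$$
$$\eta_\ell=\min\Big\{1,\frac{\beta t}{4q}(1-\beta)^{-(M-\ell)}\Big\},\qquad N_\ell=\Big\lceil C_0\Big(\frac{qM}{\eta_\ell}+\frac{\log(p/t)}{\eta_\ell^2}\Big)\Big\rceil.$$

Start from $S=\emptyset$. At each stage $\ell=1,\dots,M$, take two fresh batches of size $N_\ell$.

1. On the first batch, regress each $Z_j$, $j\notin S$, on $\mathbf z_S$ by least squares. Write the residual as $\hat v_j^T\mathbf z$.
2. On the second batch, compute $\widehat D(\hat v_j)$. Add to $S$ the $q$ indices with the largest values, or all remaining indices if fewer than $q$ remain.

**Theorem 3.** *Assume Conditions 1 and 2, and let $0<t\le1/2$. The procedure uses $n\le Cq^2t^{-2}\log(p/t)$ observations and $O(npq\log(q/t))$ arithmetic operations. Its output satisfies $|\widehat S|\le Cq\log(q/t)$, and $\delta(\widehat S)\le t$ with probability at least $1-t/p$.*

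For $0<\varepsilon\le1/2$, take $t=c\varepsilon^2$ under Condition 3, and $t=c\varepsilon^2/\log^5(q/\varepsilon)$ otherwise. Theorems 1 and 3 then give $L(\widehat S)\le\varepsilon/2$ with probability at least $1-t/p$. Hence $EL(\widehat S)\le\varepsilon$, with
$$n\le C\,\frac{q^2\log(p/\varepsilon)}{\varepsilon^4}\times\begin{cases}1&\text{under Condition 3},\\ \log^{10}(q/\varepsilon)&\text{in general}.\end{cases}\tag{3}$$

### 3.5. Optimality

One might expect higher moments or an exhaustive search to improve on (3). They cannot, even with noiseless labels and independent features.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$0<\varepsilon\le c,\qquad C\le p,\qquad C\log^3(\varepsilon^{-1}\log p)\le q\le p,\qquad n\le c\,q^2\varepsilon^{-4}\log p.$$
*Let $\Sigma=I$. For every selection rule with $|\widehat S|\le\sqrt p$, there is a convex polyhedron $K$ depending on at most $q$ coordinates such that the model $f=1_K$ has $\pi\in[0.6,0.9]$ and $EL(\widehat S)>\varepsilon$.*

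Combining Theorem 4 with (3) gives the main conclusion.

**Corollary 1.** *Let $\pi_0\le0.1$. Let $p,q,\varepsilon$ be as in Theorem 4, with $p$ large, $q\le p^{1/3}$ and $\varepsilon\ge1/p$. Over the models satisfying Conditions 1, 2 and 3(ii), the smallest sample size at which some rule with $|\widehat S|\le\sqrt p$ attains $\sup EL(\widehat S)\le\varepsilon$ is of order*
$$\frac{q^2\log p}{\varepsilon^4}.$$
*Under Conditions 1 and 2 alone, the same holds up to a factor $\log^{10}(q/\varepsilon)$. The procedure of Section 3.4 attains both upper bounds.*

## 4. Post-screening classification

By Prékopa's theorem, $E(f\mid\mathbf z_S)$ is log-concave, so the Bayes region based on $\mathbf z_S$ is again convex. For Gaussian features in $\mathbb R^d$ and arbitrary labels, the algorithm of Klivans, O'Donnell and Servedio [13] comes within $\varepsilon$ of the best convex classifier with probability $0.9$. It uses $\exp\{\widetilde O(\sqrt d/\varepsilon^4)\}$ observations and operations, where $\widetilde O$ hides logarithmic factors. Applying it to $\mathbf z_{\widehat S}$ on fresh data and using (1) gives the following.

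**Corollary 2.** *Under Conditions 1 and 2, misclassification rate at most $R+2\varepsilon$ is attainable with probability at least $3/4$. The cost is that of the screening step, plus $\exp\{\widetilde O(\sqrt q/\varepsilon^4)\}$ observations and operations, independently of $p$.*

## 5. Discussion

For convex decision regions, comparing means and variances of innovated features is an optimal way to screen interactions of all orders.

Several questions are not settled here. We have not removed the logarithm from Theorem 1 without Condition 3. In particular, the dimension-free question in [7, Conjecture 2] is addressed only for sets covered by Condition 3(ii). For those sets we obtain the optimal exponent, for any number of directions and without symmetry. The lower bound is proved for threshold models, and not separately for the overlap class. Finally, the proofs require a Gaussian reference law and do not cover the indefinite quadratic rules allowed in [9].

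## 6. Proofs of main theorems

Write $\gamma$ for standard Gaussian measure in any dimension, $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and TV for total variation distance. We use four standard results.

- Marginals of log-concave functions are log-concave (Prékopa's theorem; see [3]).
- A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [15, Lemma 5.5].
- For smooth $F$, $E_\gamma|F-E_\gamma F|\le2E_\gamma|\nabla F|$ [17].
- For Borel sets of positive measure, $\Phi^{-1}\gamma(\frac12A+\frac12B)\ge\frac12\Phi^{-1}\gamma(A)+\frac12\Phi^{-1}\gamma(B)$ (Ehrhard's inequality [2]).

Call a function *regular* if it is smooth and all its derivatives of positive order are bounded. Every convex $V$ with values in $[0,\infty]$ and $\int e^{-V}d\gamma>0$ is an almost everywhere limit of regular convex functions $V_N$ with $0\le V_N\le V+1/N$. To obtain them, take the infimal convolution with $N|\cdot|$ and mollify.

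### 6.1. Lemmas

**Lemma 1.** *Let $\nu=e^{-\psi}\gamma$ be a probability measure on $\mathbb R^k$, with $\psi$ convex and bounded below. Suppose that its mean $b$ satisfies $k-\operatorname{tr}\operatorname{cov}(\nu)+|b|^2\le t\le1/4$. Put*
$$g(x,x')=\tfrac12\psi(x)+\tfrac12\psi(x')-\psi\big(\tfrac{x+x'}2\big).$$
*Then $E_{\nu\otimes\nu}\,g\le t/2$ and $\mathrm{TV}(\nu,\gamma)\le C\sqrt t$.*

*Proof.* By approximation, dominated convergence and Fatou's lemma, it suffices to treat regular $\psi$ with $t\le1/2$. All expectations are under $\nu$. Integration by parts gives
$$E\nabla\psi=-b,\qquad E\,\nabla\psi(x)\cdot(x-b)=k-\operatorname{tr}\operatorname{cov}(\nu)\le t.$$
By symmetry and convexity, $Eg\le\frac12E\,\nabla\psi(x)\cdot(x-x')\le t/2$.

Since $\operatorname{cov}(\nu)\preceq I$, the variance in every unit direction $\theta$ is at least $1/2$. The density of $\theta\cdot x$ is therefore at most $\sqrt2$. Hence $E\{\theta\cdot(x-b)\}_+\ge 1/(8\sqrt2)\ge2r$, where $r=1/24$.

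Let $\phi(x)=\psi(x)-\psi(b)-\nabla\psi(b)\cdot(x-b)\ge0$. For $|v|\le r$ and $a=\nabla\phi(b+v)$, convexity gives
$$\phi(b+v)\le r|a|,\qquad \phi(x)\ge\{a\cdot(x-b)\}_+-r|a|.$$
Taking expectations in the second inequality shows that $\phi(b+v)\le E\phi$. Now choose $v$ of length $r$ in the direction of $\nabla\phi(x)$. The tangent inequality at $x$ gives
$$r|\nabla\phi(x)|\le E\phi-\phi(x)+\nabla\phi(x)\cdot(x-b).$$
Thus $E|\nabla\phi|\le24t$. Since $\nabla\psi=\nabla\phi-E\nabla\phi-b$, we obtain $E|\nabla\psi|\le48t+\sqrt t$. Apply the inequality of [17] to $F=e^{-\psi}$. ∎

The next lemma collects known properties of the Föllmer drift [1, 10, 14]. Let $B$ be a Brownian motion with filtration $(\mathcal F_s)$, and write $\|u\|^2=\int_0^1|u_s|^2ds$.

**Lemma 2.** *Let $f=e^{-V}$ with $V\ge0$ regular. Put $\pi'=\int f\,d\gamma$ and $h_s(y)=Ef(y+B_1-B_s)$. Let $Y$ solve $dY_s=dB_s+u_s\,ds$, where $Y_0=0$ and $u_s=\nabla\log h_s(Y_s)$. Then $u$ is bounded, and the following hold.*

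- *(a) $Y_s$ has density $h_s/\pi'$ relative to $N(0,sI)$. Given $\mathcal F_s$, the law of $Y_1$ has density $f/h_s(Y_s)$ relative to $N(Y_s,(1-s)I)$.*
- *(b) $\log\{f(Y_1)/\pi'\}=\int u\cdot dB+\frac12\|u\|^2$. In particular, $E\|u\|^2\le2\log(1/\pi')$.*
- *(c) For bounded adapted $w$, the law of $B_1+\int w$ has relative entropy at most $\frac12E\|w\|^2$ with respect to $\gamma$. Moreover, $\frac12E\|w\|^2+EV(B_1+\int w)\ge-\log\pi'$, with equality at $w=u$.*

A small shift can remove most of the local mass of a convex set at places where the set is thin. The following lemma shows that such places are rare. It is the step that yields the exponent $1/2$ in the general case.

**Lemma 3.** *Let $f:\mathbb R^m\to(0,1]$ be log-concave with $\int f\,d\gamma\ge\pi_0/2$. Let $0<\sigma<1$ and $0<\eta\le\pi_0/8$. With $Z\sim\gamma$, put*
$$h(y)=Ef(y+\sigma Z),\qquad h(y,v)=E\min\{f(y+\sigma Z),f(y+\sigma Z+v)\}.$$
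*There is a function $\Lambda\ge0$, vanishing where $h<\eta$, such that*
$$1-\frac{h(y,v)}{h(y)}\le\frac{\Lambda(y)|v|}{\sigma}\quad\text{for all $v$, whenever }h(y)\ge\eta,$$
*and $E\{h(y)\Lambda(y)^2\}\le C\log^2(1/\eta)$ for $y\sim N(0,(1-\sigma^2)I)$.*

*Proof.* Each upper level set of $f$ meets each line parallel to $v$ in an interval. Integrating over lines and levels gives
$$h(y)-h(y,v)\le|v|/\sigma.\tag{4}$$
This also holds for $\sigma=1$.

By Prékopa's theorem, $h(y,v)$ is jointly log-concave. Hence so is the function
$$h^*(y,r)=\inf_{|e|\le1}h(y,r\sigma e),\qquad r\ge0.$$
The set $\{(y,r):h^*(y,r)\ge\eta\}$ is therefore convex, and $F(r)=P\{h^*(y,r)\ge\eta\}$ is log-concave in $r$.

Put $r_0=\pi_0/8$. By (4) and $Eh\ge\pi_0/2$, we have $F(r_0)\ge P(h\ge\pi_0/4)\ge\pi_0/4$. Consequently $F(r)\ge F(0)(\pi_0/4)^{r/r_0}\ge F(0)-Cr$ for $r\le r_0$. Where $h(y)\ge\eta$, let $r(y)$ be the largest $r\le r_0$ with $h^*(y,r)\ge\eta$. Then
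$$P\{h(y)\ge\eta,\ r(y)<r\}\le Cr\quad\text{for all }r>0.\tag{5}$$

Write $l=\log(1/\eta)\ge1$ and $\theta=|v|/\{\sigma r(y)\}$. If $\theta\le1$, log-concavity in $v$ gives $h(y,v)\ge h(y)\eta^\theta$. So $1-h(y,v)/h(y)\le l\theta$, and this is trivial for $\theta>1$. In view of (4), we may take
$$\Lambda(y)=\min\{l/r(y),\ 1/h(y)\}\quad\text{on }\{h\ge\eta\}.$$
Then $h\Lambda^2\le\Lambda\le1/\eta$, while $P(\Lambda>a)\le Cl/a$ by (5). Integrating this tail bound up to $1/\eta$ gives $E\Lambda\le Cl^2$. ∎

**Lemma 4.** *Assume Condition 1. For a batch of size $N$, a fixed vector $v$ and $0<\eta\le1$,*
$$P\big\{|\widehat D(v)-D(v)|>\tfrac12D(v)+\eta\,v^T\Sigma v\big\}\le Ce^{-cN\eta^2}.$$

*Proof.* Normalize so that $v^T\Sigma v=1$. The Brascamp–Lieb inequality applies to every exponential tilt of the class 1 law. Hence $v^T(\mathbf z-\mu_1)$ is sub-Gaussian in class 1 with variance proxy 1. Class 1 contains at least $\pi_0N/2$ observations, except with probability $e^{-cN}$.

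By Bernstein's inequality, both sample means and both sample variances are within $\eta/5$ of their population values, except with probability $Ce^{-cN\eta^2}$. On this event the squared difference of the means differs from $(v^T\mu_1)^2$ by at most $\frac12(v^T\mu_1)^2+3(2\eta/5)^2$. Since $(v^T\mu_1)^2\le D(v)$, the claim follows. ∎

### 6.2. Proof of Theorem 1

Since $L\le1$, we may assume that $t$ is smaller than a suitable constant.

Let $y$ be the standardized vector $\mathbf z_S$, and let $x$ be the standardized residual of $\mathbf z_{S^c}$ given $\mathbf z_S$. Then $(x,y)$ is standard Gaussian. Write
$$f_x(y)=f(x,y),\qquad \pi_x=\int f_x\,d\gamma=\pi e^{-\psi(x)}.$$
By Prékopa's theorem, $\psi$ is convex. The class 1 law of $x$ is $\nu=e^{-\psi}\gamma$. By (2), the quantity bounded by $t$ in Lemma 1 is exactly $\delta(S)$.

Let $x,x'$ be independent with law $\nu$. Call the pair *good* if $\pi_x$ and $\pi_{x'}$ are both within $\pi_0/2$ of $\pi$. Lemma 1 and Markov's inequality give
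$$Eg(x,x')\le t/2,\qquad \mathrm{TV}(\nu,\gamma)+P(\text{not good})\le C\sqrt t.\tag{6}$$
Put $\bar x=(x+x')/2$.

**Step 1: Condition 3(ii).** Let $K_x$ be the section of $K$ in the variables $(y,\xi)$, so that $\gamma(K_x)=\pi_x$. Put
$$a=\tfrac12(\pi_x+\pi_{x'}),\qquad b=\tfrac12\gamma(K_x\triangle K_{x'}).$$
By Jensen's inequality and (6), $L(S)\le2Eb+C\sqrt t$.

The union and intersection of the two sections have measures $a+b$ and $a-b$. The classical inclusion $(A\cup B)+(A\cap B)\subset A+B$ shows that their Minkowski average lies in $K_{\bar x}$. For a good pair, $a\in[\frac12+\frac{\pi_0}2,1-\frac{\pi_0}2]$, so $a-b\ge 2a-1>0$. Ehrhard's inequality gives
$$\Phi^{-1}(\pi_{\bar x})\ge\tfrac12\Phi^{-1}(a+b)+\tfrac12\Phi^{-1}(a-b)\ge\Phi^{-1}(a)+cb^2.$$
For the last step, recall that $\Phi^{-1}(\frac12+v)$ is an odd power series with positive coefficients on $|v|<\frac12$. At $v=a-\frac12>0$, each odd power has a nonnegative symmetric second difference, and that of the cubic is $6vb^2$.

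It follows that $\pi_{\bar x}\ge a+cb^2$, and so $g(x,x')\ge\log(\pi_{\bar x}/a)\ge cb^2$. Now (6) gives $L(S)\le C\sqrt t$.

**Step 2: a coupling for the remaining cases.** The function $f$ depends on $y$ through at most $q$ linear forms. After a rotation we may drop the other coordinates and take $y\in\mathbb R^m$ with $m\le q$.

We may also assume that $f=e^{-V}$ with $V\ge0$ regular and convex. Under the approximation described above, $L(S)$, $\delta(S)$ and $\pi$ converge, and Condition 3(i) persists with 3 in place of 2.

Let $\mu_x=f_x\gamma/\pi_x$. The quantity $L(S)/(2\pi)$ is the TV distance between the class 1 law of $(x,y)$ and the product of $\gamma$ with its $y$-marginal. Therefore
$$L(S)\le C\sqrt t+2E\,\mathrm{TV}(\mu_x,\mu_{x'}).\tag{7}$$

Fix a good pair. Apply Lemma 2 to $f_x$ and $f_{x'}$ with the same Brownian motion. This gives processes $Y,Y'$ with drifts $u,u'$. Put $w=u'-u$ and $d^2=E\|w\|^2$. Using the drift $(u+u')/2$ in Lemma 2(c) for $f_{\bar x}$, together with the convexity of $V$, gives
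$$-\log\pi_{\bar x}\le-\tfrac12\log\pi_x-\tfrac12\log\pi_{x'}-\tfrac18d^2.$$
That is,
$$d^2\le8g(x,x').\tag{8}$$

Let $X=\log\{f_{x'}(Y_1')/\pi_{x'}\}-\log\{f_x(Y_1)/\pi_x\}$. By Lemma 2(b), the Itô isometry and Cauchy–Schwarz, $E|X|\le Cd$. Since $Y_1'\sim\mu_{x'}$,
$$\mathrm{TV}(\mu_x,\mu_{x'})=E\Big(1-e^{-X}\frac{f_x(Y_1')}{f_x(Y_1)}\Big)_+\le Cd+\mathcal T,\qquad \mathcal T:=E\Big(1-\frac{f_x(Y_1')}{f_x(Y_1)}\Big)_+.\tag{9}$$

**Step 3: Condition 3(i).** Put $A_x=\int f_x^{-\alpha}d\gamma\ge1$. We claim that $\mathcal T\le Cd(1+\log A_x)$. This is trivial unless $0<d<1$.

In that case let $W=Y_1+(Y_1'-Y_1)/d$. By Lemma 2(c), its law has relative entropy at most $E\|u\|^2+1\le C$. The entropy inequality then gives $\alpha EV(x,W)\le C+\log A_x$. Since $Y_1'=(1-d)Y_1+dW$ and $V\ge0$,
$$V(x,Y_1')-V(x,Y_1)\le d\,V(x,W).$$
This proves the claim.

Finally, $E_\nu\log^2A_x\le E_\nu A_x\le3/\pi$. Cauchy–Schwarz and (6)–(9) give $L(S)\le C\sqrt t$.

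**Step 4: the general case.** Let $N$ be the smallest positive integer with $\zeta:=(N+1)2^{-N}\le q^{-3/2}\sqrt t$. Then $N\le C\log(q/t)$. Put $s_j=1-4^{-j}$ for $0\le j\le N$, and $s_{N+1}=1$. For $1\le j\le N+1$, define
$$v_j=(N+1)\int_{s_{j-1}}^{s_j}w_s\,ds,\qquad d_j^2=E\int_{s_{j-1}}^{s_j}|w_s|^2ds.$$
The point $Y_1'$ is the average of the points $Y_1+v_j$. By log-concavity, $f_x(Y_1')\ge\min_jf_x(Y_1+v_j)$. Hence
$$\mathcal T\le\sum_{j=1}^{N+1}\mathcal T_j,\qquad \mathcal T_j=E\Big(1-\frac{f_x(Y_1+v_j)}{f_x(Y_1)}\Big)_+.$$

For $j\le N$, the vector $v_j$ is $\mathcal F_{s_j}$-measurable, and $E|v_j|^2\le3(N+1)^24^{-j}d_j^2$. Apply Lemma 3 to $f_x$ with $\sigma=2^{-j}$ and $\eta=\sqrt t$. By Lemma 2(a) and Cauchy–Schwarz,
$$\mathcal T_j=E\Big\{1-\frac{h(Y_{s_j},v_j)}{h(Y_{s_j})}\Big\}\le\frac{\eta}{\pi_x}+2^j\{E\Lambda(Y_{s_j})^2\}^{1/2}\{E|v_j|^2\}^{1/2}\le C\sqrt t+CNd_j\log(1/t).$$

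For the last term, $|v_{N+1}|\le\zeta$ unless $\|w\|>1$, which has probability at most $d$. The ball of radius $\zeta$ lies in the convex hull of the $2m$ points $\pm\sqrt m\,\zeta e_i$. Log-concavity, and (4) with $\sigma=1$ and $y=0$, therefore give
$$\mathcal T_{N+1}\le d+2m^{3/2}\zeta/\pi_x\le d+C\sqrt t.$$

Since $\sum_{j\le N}d_j\le\sqrt N\,d$, we obtain $\mathcal T\le C(d+\sqrt t)\log^{5/2}(q/t)$. Averaging over $x,x'$ and using (6)–(9) completes the proof. ∎

### 6.3. Proof of Theorem 2

Apply Lemma 4 to each $v=\Omega e_j$ with $\eta=t/(4\kappa q)$. With probability at least $1-t/p$,
$$|\widehat D(\Omega e_j)-H_{jj}|\le\tfrac12H_{jj}+\eta\,\Omega_{jj}\quad\text{for all }j.$$
On this event no $j\notin\mathcal I$ is selected, and every unselected $j$ has $H_{jj}\le4\eta\,\Omega_{jj}\le t/q$. Since $\Sigma^S\preceq I$, (2) gives $\delta(\widehat S)\le t$. ∎

### 6.4. Proof of Theorem 3

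We first bound the progress of one stage, following the usual analysis of greedy regression [6]. Let $v_j^T\mathbf z$ be the population residual of $Z_j$ given $\mathbf z_S$. Then $\Sigma v_j=\Sigma^Se_j$, so $D(v_j)=(\Sigma^SH\Sigma^S)_{jj}$.

The restriction of $\Sigma^S$ to $S^c$ has eigenvalues in $[1/\kappa,1]$. With $J=\mathcal I\setminus S$, it follows that
$$\sum_{j\in J}D(v_j)=\operatorname{tr}\{H_{JJ}(\Sigma^S_{JJ})^2\}\ge\delta(S)/\kappa.\tag{10}$$
For any $U$ disjoint from $S$, it also follows that
$$\delta(S)-\delta(S\cup U)=\operatorname{tr}\{H\,\Sigma^S_{\cdot U}(\Sigma^S_{UU})^{-1}\Sigma^S_{U\cdot}\}\ge\sum_{j\in U}D(v_j).\tag{11}$$

Jensen's inequality gives $e^{v^T\mu_1}\le\pi^{-1}e^{v^T\Sigma v/2}$. Taking $v=\Omega\mu_1$ yields $\mu_1^T\Omega\mu_1\le2\log(1/\pi_0)$. Thus $D\preceq A_0\Sigma$. Since $D$ has rank at most $q$, we also have $\delta(\emptyset)\le A_0q$.

Consider stage $\ell$, conditionally on the earlier stages. For Gaussian least squares with $N_\ell\ge C(|S|+a)$, the standard Wishart and chi-square bounds give
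$$(\hat v_j-v_j)^T\Sigma(\hat v_j-v_j)\le C(|S|+a)/N_\ell$$
except with probability $Ce^{-a}$. Take $a=C\log(p/t)$ and recall that $|S|\le qM$. For large $C_0$ the right side is at most $\eta_\ell/A_0$. Then $D(\hat v_j-v_j)\le\eta_\ell$ and $\hat v_j^T\Sigma\hat v_j\le2$.

Apply Lemma 4 to the second batch with $\eta=\eta_\ell/2$, and use that $D(\cdot)^{1/2}$ is a seminorm. This gives
$$\tfrac14D(v_j)-2\eta_\ell\le\widehat D(\hat v_j)\le3D(v_j)+4\eta_\ell.$$
For large $C_0$, a union bound shows that these inequalities hold for all $j$ and $\ell$ with probability at least $1-t/p$.

If all variables are selected at some stage, then $\delta=0$. Otherwise, compare the selected set $U$ with any $q$-element subset of $S^c$ containing $J$. We obtain
$$\sum_{j\in U}D(v_j)\ge\frac1{12}\sum_{j\in J}D(v_j)-2q\eta_\ell.$$
By (10) and (11), the value $\delta_\ell$ after stage $\ell$ satisfies $\delta_\ell\le(1-2\beta)\delta_{\ell-1}+2q\eta_\ell$. Therefore
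$$\delta_M\le e^{-2\beta M}A_0q+\frac{\beta t}2\sum_{i\ge0}\Big(\frac{1-2\beta}{1-\beta}\Big)^i\le t.$$

Summing geometric series, and using $M\le C\min\{\log(p/t),q/t\}$, gives
$$\sum_\ell N_\ell\le C\Big\{qM^2+M\log(p/t)+\frac{q^2M}t+\frac{q^2\log(p/t)}{t^2}\Big\}\le \frac{Cq^2\log(p/t)}{t^2}.$$
The output has at most $qM$ elements. All regressions in one stage share a design matrix, so stage $\ell$ costs $O(N_\ell\,p\,qM)$ operations. ∎

### 6.5. Proof of Theorem 4

We use random polyhedra in the manner of Nazarov [16]. Their labels imitate independent coin flips, an idea also used for learning lower bounds in [8].

**Step 1: construction.** Put
$$n_*=q^2\varepsilon^{-4}\log p,\qquad k=\lfloor q/2\rfloor,\qquad r^2=100\log n_*,\qquad \theta=A\varepsilon,\qquad b=\theta/r.$$
The absolute constant $A$ is chosen at the end. By the choice of constants in the theorem, we may assume that $n\le n_*$, that $\theta$ is small and that $k/r^6$ is large.

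Draw $T$ uniformly from the $k$-element subsets of $\{k+1,\dots,p\}$, and define
$$w(\mathbf z)=k^{-1/2}(Z_1,\dots,Z_k,\,b\,\mathbf z_T)\in\mathbb R^{2k}.$$
Independently, draw a Poisson process $\Pi$ on $\mathbb R^{2k}$ with intensity measure $\gamma/\{4\bar\Phi(r)\}$. Let
$$K=\{\mathbf z:\ g\cdot w(\mathbf z)\le r\text{ for all }g\in\Pi\}.$$
Thus $\mathbf z\in K$ exactly when $\Pi$ misses the halfspace $G_{\mathbf z}=\{g:g\cdot w(\mathbf z)>r\}$. This halfspace has intensity $\lambda(|w(\mathbf z)|^2)$, where $\lambda(s)=\bar\Phi(r/\sqrt s)/\{4\bar\Phi(r)\}$.

On the interval $|s-1|\le0.1r^{-2}$, Mills' ratio gives $0\le(\log\lambda)'\le r^2$. There $F(s)=e^{-\lambda(s)}$ lies in $[0.75,0.8]$ and is $r^2$-Lipschitz. Extend $F$ continuously by constants outside this interval.

**Step 2: the labels are almost independent.** For independent standard Gaussian vectors $\mathbf z,\tilde{\mathbf z}$, the inequalities
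$$\big||w(\mathbf z)|^2-1\big|\le0.1r^{-2},\qquad|\mathbf z_T|^2\le2k,\qquad|w(\mathbf z)\cdot w(\tilde{\mathbf z})|\le0.1\tag{12}$$
fail with probability at most $Ce^{-ck/r^4}\le n_*^{-10}$.

If they hold for both points, then $|w(\mathbf z)+w(\tilde{\mathbf z})|^2\le2.5$. So $G_{\mathbf z}\cap G_{\tilde{\mathbf z}}$ has intensity at most
$$e^{-0.8r^2}/\{4\bar\Phi(r)\}\le e^{-0.2r^2}=n_*^{-20}.$$
Remove these overlaps from the halfspaces of the $n$ sample points. The remaining sets are disjoint and carry independent Poisson counts. Hence, given $T$, the data are within TV distance $Cn_*^{-5}$ of a surrogate model whose labels are conditionally independent Bernoulli variables with means $F(|w(\mathbf z_i)|^2)$.

The same comparison for one and for two points shows that the random volume $\gamma(K)$ has mean $EF+O(n_*^{-5})$ and variance $O(n_*^{-5})$. Therefore
$$P\{\gamma(K)\notin[0.6,0.9]\}\le Cn_*^{-5}.\tag{13}$$

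**Step 3: half of $T$ is missed.** In the surrogate model, replacing $|\mathbf z_T|^2/k$ by 1 gives a law that does not depend on $T$. The relative entropy of one observation with respect to this law is at most
$$Cr^4b^4\,E(|\mathbf z_T|^2/k-1)^2\le C\theta^4/k.$$
So the mutual information between $T$ and the data is at most $Cn\theta^4/k$.

For a fixed set $S$ with $|S|\le\sqrt p$,
$$P(|T\cap S|\ge k/2)\le2^k(2/\sqrt p)^{k/2}\le p^{-k/8}.$$
Apply the data processing inequality to the event $\{|T\cap\widehat S|\ge k/2\}$, as in Fano's inequality. In the surrogate model, its probability is at most
$$\frac{Cn\theta^4/k+\log2}{(k/8)\log p}\le\frac14,$$
provided that the constant $c$ in the theorem is small enough in terms of $A$. In the true model, therefore,
$$P(|T\setminus\widehat S|\ge k/2)\ge2/3.\tag{14}$$

**Step 4: missing half of $T$ costs order $\theta$.** Draw a new point $\mathbf z$, and obtain $\mathbf z'$ by resampling its coordinates outside $\widehat S$. Since $f$ is an indicator,
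$$EL(\widehat S)=P\{1_K(\mathbf z)\ne1_K(\mathbf z')\}.$$
Each of $\mathbf z,\mathbf z'$ separately is standard Gaussian and independent of $(T,\Pi)$ and the data.

Write $w,w'$ for their images. On the event in (14), apart from probability $Cn_*^{-5}$, the following hold. The inequalities (12) hold for all points and for all pairs other than $(\mathbf z,\mathbf z')$, and $b^2/2\le|w'-w|^2\le4b^2$.

The vector $w'-w$ is supported on the last $k$ coordinates, where $w$ has norm at most $\sqrt2\,b$. Hence
$$w'=(1+\chi)w+w_\perp,\qquad w_\perp\perp w,\qquad|\chi|\le3b^2,\qquad|w_\perp|\ge b/2.$$
Since $3br=3\theta\le1$, every $g$ with $r-b\le g\cdot w\le r$ and $g\cdot w_\perp>2b$ belongs to $G_{\mathbf z'}\setminus G_{\mathbf z}$. By Mills' ratio, these $g$ have intensity at least
$$\frac{br}{|w|^2}\,\lambda(|w|^2)\,\bar\Phi(4)\ge c\theta.$$

Let $G$ be the union of the halfspaces of the sample points. Its overlaps with $G_{\mathbf z}$ and $G_{\mathbf z'}$ have intensity at most $n_*^{-19}$. The labels, and hence $\widehat S$ and $\mathbf z'$, depend on $\Pi$ only through $\Pi\cap G$. Conditionally on $T$, all the points and $\Pi\cap G$, the process outside $G$ is still Poisson.

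With conditional probability at least $c_1\theta$, where $c_1$ is an absolute constant, it misses $G_{\mathbf z}\setminus G$ and hits $G_{\mathbf z'}\setminus(G_{\mathbf z}\cup G)$. Then $\mathbf z\in K$ and $\mathbf z'\notin K$, unless $\Pi$ hits $G_{\mathbf z}\cap G$. That exception has unconditional probability at most $Cn_*^{-5}$.

Combining this with (13) and (14) gives
$$E\big[L(\widehat S)\,1\{\gamma(K)\in[0.6,0.9]\}\big]\ge\tfrac23c_1\theta-Cn_*^{-5}.$$
With $A=3/c_1$, the right side exceeds $\varepsilon$. Some realization of $K$ therefore has the required properties. ∎

## References

1. Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.* **12**.
2. Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337**.
3. Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**.
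4. Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**.
5. Courtade, T. A. and Fathi, M. Stability of the Bakry–Émery theorem on $\mathbb R^n$. arXiv:1807.09845.
6. Das, A. and Kempe, D. (2011). Submodular meets spectral. *Proc. ICML*.
7. De, A., Nadimpalli, S. and Servedio, R. A. Convex influences. arXiv:2109.03107.
8. De, A. and Servedio, R. A. (2021). Weak learning convex sets under normal distributions. *Proc. COLT*.
9. Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Ann. Statist.* **43** 1243–1272.
10. Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
11. Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* **19**.
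12. Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**.
13. Klivans, A. R., O'Donnell, R. and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *Proc. FOCS*.
14. Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49**.
15. Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**.
16. Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.
17. Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.
18. Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. *Proc. FOCS*.
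19. Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *Ann. Statist.* **44**.
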